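\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bZ}{\bar{Z}}
\newcommand{\CS}{C_{\mathrm S}}

\begin{document}

\title{Semi-Deterministic Wiretap Channels:\\ The Perfect-Secrecy Capacity Against\\ Simplicial Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study wiretap coding when the eavesdropper's observation must be exactly independent of the message and a positive error probability $\epsilon$ is allowed. Call a channel \emph{simplicial} if the convex hull of its rows is a simplex; every finite channel with binary output is of this kind. For a finite semi-deterministic wiretap channel with a simplicial eavesdropper, we prove that the perfect-secrecy capacity is a conditional min-entropy, $\max_{P_X}H_\infty(Y|\bZ)$, where $\bZ$ is drawn from the barycentric coordinates of the eavesdropper's row. The largest code size at blocklength $n$ is found to within a factor $O(n)$, and to within a constant factor under a nondegeneracy condition. This capacity can be strictly smaller than the ordinary secrecy capacity, and strictly larger than the rate obtained by hiding each letter separately. For semi-deterministic channels in which the transmitter can force each output symbol of the eavesdropper, the same method gives the code size to within a logarithmic factor at every leakage $\delta<1-\epsilon$, and the exact tradeoff between rate and secrecy exponent. We also determine the perfect-secrecy capacity of the real Gaussian wiretap channel with one-bit receivers, a noisier eavesdropper, and a constraint on the expected power.
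\end{abstract}

\section{Introduction}

Shannon~\cite{shannon49} called a system perfectly secret if the eavesdropper's observation is independent of the message. The capacity theorems of Wyner~\cite{wyner75} and of Csisz\'ar and K\"orner~\cite{ck78} ask only for approximate independence. Yang, Schaefer, and Poor~\cite{ysp} determined how the best rate $R^*(n,\epsilon,\delta)$ at blocklength $n$ depends on the error probability $\epsilon$ and the total variation leakage $\delta$ for semi-deterministic channels, where the legitimate output $Y$ is a function of the input $X$. Under regularity conditions, and for $\delta>0$ and $\epsilon+\delta<1$, they proved that
\begin{equation}
R^*(n,\epsilon,\delta)=\CS+\sqrt{\frac{V_{\mathrm S}}{n}}\,\Phi^{-1}\!\Big(\frac{\delta}{1-\epsilon}\Big)+O\Big(\frac{\log n}{n}\Big).
\label{eq:ysp}
\end{equation}
Here $\CS=\max_{P_X}H(Y|Z)$ is the secrecy capacity~\cite{grubb}, $Z$ is the eavesdropper's output, $V_{\mathrm S}$ is a dispersion, and $\Phi$ is the standard normal distribution function.

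Two conversions lie behind~\eqref{eq:ysp}. One removes all decoding errors at the price of more leakage~\cite[Th.~16]{ysp}. The other accepts more errors in return for less leakage~\cite[Th.~10]{ysp}, but it only multiplies $\delta$ by a positive constant. Moreover, the second term of~\eqref{eq:ysp} diverges as $\delta\to0$. One end of the tradeoff between reliability and secrecy is therefore missing. Can all of the leakage be converted into a small error probability, and what rate survives?

If the rows of the eavesdropper's matrix $P_{Z|X}$ are linearly independent, no rate survives, because the law of $Z^n$ determines the law of $X^n$. The rows are dependent, however, whenever the eavesdropper has fewer output symbols than the transmitter has inputs, as with a coarsely quantized receiver. The transmitter can then hide each letter separately and achieve
\begin{equation}
R_1=\max\{I(V;Y): V\to X\to(Y,Z),\ V\text{ independent of }Z\}.
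\label{eq:letter}
\end{equation}
This is the natural analogue of the Csisz\'ar--K\"orner formula. We shall see that it is not the capacity in general.

\emph{Prior work:} For positive leakage, sharp asymptotic results continue to appear; recent examples are~\cite{bct} and~\cite{cht}. They do not cover $\delta=0$. Exact independence is well understood for linear codes in noiseless models, such as the wiretap channel of type~II~\cite{ow84} and wireline networks~\cite{mga}. The zero-error secrecy capacity of~\cite{wiese} uses a nonprobabilistic notion of secrecy. The literature on perfect privacy~\cite{cmm,rg} studies~\eqref{eq:letter} at a fixed input distribution, and shows that it is positive exactly when some perturbation of that distribution changes the law of $Y$ but not the law of $Z$. Criteria of R\'enyi order infinity appear in work on the eavesdropper's success exponent~\cite{chan}, on resolvability~\cite{yt19}, and on maximal leakage~\cite{iwk}. We are not aware of an earlier formula for the perfect-secrecy capacity of a class of memoryless channels on which~\eqref{eq:letter} can be suboptimal.

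\subsubsection*{Contributions}
Suppose that the convex hull of the rows of $P_{Z|X}$ is a simplex. The barycentric coordinates of the rows then define a new channel $P_{\bZ|X}$. Our main result (Theorem~\ref{thm:main}) is that, for every finite semi-deterministic channel with such an eavesdropper and every $\epsilon\in(0,1)$,
\begin{equation}
R^*(n,\epsilon,0)=\max_{P_X}H_\infty(Y|\bZ)+O\Big(\frac{\log n}{n}\Big).
\label{eq:intro}
\end{equation}
The remainder is $O(1/n)$ under a nondegeneracy condition. Compared with~\eqref{eq:ysp}, min-entropy replaces Shannon entropy and the dispersion term disappears. The capacity is computed by a linear program.

The achievability proof first hashes, so that the eavesdropper's laws under the different messages lie below one measure of mass close to one. The encoder then fills the gap to that measure, with small probability, by sending inputs that correspond to vertices of the simplex. The receiver may fail when this happens. Completing an approximate distribution by a rare correction is a device from the study of exact common information~\cite{kle,yt20}. Here the correction is paid for in error probability, and the passage from $Z$ to $\bZ$ makes it available to the transmitter.

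The method has two further consequences. The first concerns semi-deterministic channels in which every symbol of $Z$ can be forced by some input. For $\epsilon>0$ and every $\delta<1-\epsilon$, the converse of~\cite[Th.~15]{ysp} is then tight up to a factor logarithmic in the code size (Theorem~\ref{thm:oneshot}). This gives the optimal rate at every secrecy exponent (Theorem~\ref{thm:exponent}), a curve that joins $\CS$ to~\eqref{eq:intro}. The second concerns a noisy legitimate receiver. For the real Gaussian channel with one-bit receivers, a noisier eavesdropper, and a constraint on the expected power, the perfect-secrecy capacity is a maximized relative entropy between the two crossover probabilities (Theorem~\ref{thm:gauss}). For general wiretap channels we obtain only bounds.

\subsubsection*{Notation}
Logarithms are natural. Alphabets are finite, except for the input alphabet in Section~\ref{sec:gauss}. Distributions are row vectors, and channels are stochastic matrices whose rows are indexed by inputs. We write $[t]^+=\max\{t,0\}$, and we use $h(\cdot)$ and $d(\cdot\|\cdot)$ for binary entropy and binary relative entropy. Arimoto's conditional entropy of order $\alpha\in(1,\infty)$ and the conditional min-entropy are
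\begin{align}
H_\alpha(Y|Z)&=-\frac{\alpha}{\alpha-1}\log\sum_z\Big(\sum_yP_{YZ}(y,z)^\alpha\Big)^{1/\alpha},\\
H_\infty(Y|Z)&=-\log\sum_z\max_yP_{YZ}(y,z).
\end{align}
Thus $e^{-H_\infty(Y|Z)}$ is the largest probability of guessing $Y$ from $Z$~\cite{krs}.

\section{Definitions and Preliminaries}

\subsection{Secrecy Codes}

We use the average criteria of~\cite{ysp}. A code for $P_{YZ|X}$ consists of a message $W\in\{1,\dots,M\}$, a randomized encoder $P_{X|W}$, and a decoder $\hat W=\hat W(Y)$. It is an $(M,\epsilon,\delta)$ code if $\Prob[\hat W\ne W]\le\epsilon$ and
\begin{equation}
S(W|Z)=\frac12\sum_{m,z}\Big|P_{WZ}(m,z)-\frac{P_Z(z)}{M}\Big|\le\delta .
\end{equation}
Let $M^*(n,\epsilon,\delta)$ be the largest $M$ for which such a code exists for $n$ independent uses of the channel, and let $R^*=n^{-1}\log M^*$. These quantities depend only on the two marginal channels.

The condition $S(W|Z)=0$ says that $W$ is uniform and that $P_{Z|W=m}$ does not depend on $m$. We call such a code \emph{perfectly secret}, and we define the \emph{perfect-secrecy capacity} as
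\begin{equation}
C_0=\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}R^*(n,\epsilon,0).
\end{equation}
Deleting messages preserves perfect secrecy. Hence an $(M,\epsilon/2,0)$ code contains a perfectly secret code with at least $M/2$ messages and maximum error probability at most $\epsilon$.

\subsection{Anchored and Simplicial Channels}

The channel $P_{Z|X}$ is \emph{anchored} if for each $z\in\cZ$ there is an input $x_z$, called an anchor, with $P_{Z|X}(z|x_z)=1$. It is \emph{simplicial} if the convex hull of its rows is a simplex. Anchored channels are simplicial. So are all channels of rank at most two, whose rows lie on a segment. For any alphabets with $|\cZ|\le|\cX|$, the simplicial channels contain a nonempty open set: take $|\cZ|$ linearly independent rows and put the other rows in the interior of their convex hull.

Let $P_{Z|X}$ be simplicial, and let $B$ be the matrix whose rows are the vertices of the simplex. There is a unique stochastic matrix $P_{\bZ|X}$, the \emph{barycentric channel}, such that
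\begin{equation}
P_{Z|X}=P_{\bZ|X}\,B .
\end{equation}
Each vertex is a row of $P_{Z|X}$, so the barycentric channel is anchored. If $P_{Z|X}$ is itself anchored, then $\bZ=Z$.

\begin{lemma}\label{lem:lift}
If $P_{Z|X}$ is simplicial, there is a real matrix $B'$ with $P_{\bZ|X}=P_{Z|X}B'$. There is also a constant $L$ such that every code of blocklength $n$ satisfies
\begin{equation}
S(W|Z^n)\le S(W|\bZ^n)\le L^nS(W|Z^n).
\end{equation}
In particular, the two eavesdroppers admit the same perfectly secret codes.
\end{lemma}
\begin{IEEEproof}
Affinely independent probability vectors are linearly independent, so $B$ has a right inverse $B'$. For each $m$, the matrix $B^{\otimes n}$ maps $P_{W\bZ^n}(m,\cdot)-P_{\bZ^n}/M$ to $P_{WZ^n}(m,\cdot)-P_{Z^n}/M$, and $(B')^{\otimes n}$ maps it back. The first map does not increase the $\ell_1$ norm. The second increases it by a factor of at most $L^n$, where $L$ is the largest $\ell_1$ norm of a row of $B'$.
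\end{IEEEproof}

\section{Bounds on the Secrecy Rate}

In this section the legitimate channel is arbitrary.

\subsection{Privacy Amplification}

We need a hashing bound that controls the heaviest bin at each value of $z$. It is a maximal inequality of Bennett type; related estimates underlie resolvability of order infinity~\cite{yt19}. Put $\psi(\theta)=(e^\theta-1-\theta)/\theta$. Then $\psi(\theta)\le e^\theta/\theta$ for all $\theta>0$, and $\psi(\theta)\le\theta$ for $0<\theta\le1$.

\begin{lemma}\label{lem:hash}
Let $0\le p(a,z)\le b(z)$ for all $(a,z)\in\cA\times\cZ$, and set
\begin{equation}
\beta=\sum_zb(z),\qquad \rho=\sum_{z:\,b(z)>0}\ \sum_a\frac{p(a,z)^2}{b(z)} .
\label{eq:betarho}
\end{equation}
For every integer $M\ge1$ and every $\theta>0$, there is a map $g:\cA\to\{1,\dots,M\}$ such that
\begin{equation}
M\sum_z\max_m\sum_{a\in g^{-1}(m)}p(a,z)\le\sum_{a,z}p(a,z)+\eta,
\label{eq:hash}
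\end{equation}
where
\begin{equation}
\eta=\frac{\beta M\log M}{\theta}+\rho\,\psi(\theta).
\label{eq:eta}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hash}.
\end{IEEEproof}

\subsection{Achievability: Converting Leakage into Error}

The next theorem starts from any random variable $A$ that the legitimate receiver can recover. It removes exactly the leakage carried by the part of $P_{AZ}$ that lies below a chosen ceiling $b$.

\begin{thm}\label{thm:pad}
Let $P_{Z|X}$ be anchored. Let $A\to X\to(Y,Z)$ be a Markov chain with $A$ finite-valued, and suppose that $\Prob[\hat A(Y)\ne A]\le\epsilon_0$ for some estimator $\hat A$. Given $b:\cZ\to[0,\infty)$, put
\begin{equation}
p(a,z)=\min\{P_{AZ}(a,z),b(z)\},\qquad \delta_0=\sum_{a,z}[P_{AZ}(a,z)-b(z)]^+ .
\end{equation}
Let $M\ge1$ be an integer, let $\theta>0$, and define $\eta$ by~\eqref{eq:betarho} and~\eqref{eq:eta}. Then for every $\lambda\ge1+\eta$ there is an $(M,\epsilon,\delta)$ code with
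\begin{equation}
\epsilon=1-\frac{1-\epsilon_0}{\lambda},\qquad\delta=\frac{\delta_0}{\lambda}.
\end{equation}
Its input distribution is a mixture of $P_X$, with weight $1/\lambda$, and a distribution on the anchors.
\end{thm}
\begin{IEEEproof}
Take $g$ from Lemma~\ref{lem:hash}, and write $s_m(z)=\sum_{a\in g^{-1}(m)}p(a,z)$. The total mass of $p$ is $1-\delta_0$, so $M\sum_z\max_ms_m(z)\le\lambda-\delta_0$. We can therefore choose a function $r$ such that
\begin{equation}
r(z)\ge\max_ms_m(z)\ \text{ for all }z,\qquad M\sum_zr(z)=\lambda-\delta_0 .
\end{equation}
Define the joint law of the message $W$ and the transmitted input $X'$ by
\begin{equation}
\lambda P_{WX'}(m,x)=\Prob[g(A)=m,\,X=x]+\sum_z\big(r(z)-s_m(z)\big)\mathbf 1\{x=x_z\}.
\label{eq:encoder}
\end{equation}
The right-hand side is nonnegative. Its total mass is $1+(\lambda-\delta_0)-(1-\delta_0)=\lambda$, as required.

The decoder applies $g\circ\hat A$ to its observation. The first term of~\eqref{eq:encoder} alone contributes at least $(1-\epsilon_0)/\lambda$ to the probability of correct decoding.

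Let $Z'$ be the eavesdropper's output for the input $X'$. Since $x_z$ produces $z$ with certainty,
\begin{equation}
\lambda P_{WZ'}(m,z)=r(z)+u(m,z),\qquad u(m,z)=\sum_{a\in g^{-1}(m)}[P_{AZ}(a,z)-b(z)]^+ .
\end{equation}
The term $r(z)$ does not depend on $m$, and $u$ is nonnegative with total mass $\delta_0$. Consequently,
\begin{equation}
S(W|Z')=\frac1{2\lambda}\sum_{m,z}\Big|u(m,z)-\frac1M\sum_{m'}u(m',z)\Big|\le\frac{\delta_0}{\lambda}.
\end{equation}
\end{IEEEproof}

In Theorem~\ref{thm:pad} we always have $\rho\le1$. The choice $b(z)=\max_aP_{AZ}(a,z)$ gives $\delta_0=0$ and $\beta=e^{-H_\infty(A|Z)}$. Against a simplicial eavesdropper, perfect secrecy thus reduces to making a decodable variable hard to guess.

\begin{cor}\label{cor:guess}
If $P_{Z|X}$ is simplicial, then $C_0$ is the supremum of $\liminf_n n^{-1}H_\infty(A_n|\bZ^n)$ over all sequences of Markov chains $A_n\to X^n\to(Y^n,\bZ^n)$ in which $A_n$ is finite-valued and can be recovered from $Y^n$ with vanishing error probability.
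\end{cor}
\begin{IEEEproof}
Let $R>0$ be smaller than the lower limit for such a sequence. Apply Theorem~\ref{thm:pad} to the anchored channel $P_{\bZ|X}^{\otimes n}$, with the above choice of $b$, with $M=\lfloor e^{nR}\rfloor$, and with $\theta=1/n$. Then $\eta\to0$. Taking $\lambda=1+\eta$ gives codes with vanishing error probability, and they are perfectly secret by Lemma~\ref{lem:lift}. Conversely, by the same lemma, a perfectly secret code has $H_\infty(W|\bZ^n)=\log M$, so we may take $A_n=W$.
\end{IEEEproof}

\subsection{Achievability: Arbitrary Eavesdroppers}

Without a simplex, a dimension count still applies. Tverberg's theorem~\cite{tverberg} states that any $(M-1)(k+1)+1$ points of $\mathbb R^k$, not necessarily distinct, can be split into $M$ classes whose convex hulls have a common point. We use it as Knill, Laflamme, and Viola~\cite{klv} did to construct quantum codes.

\begin{thm}\label{thm:rank}
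Let $P_{Z|X}$ have rank $k$. If the legitimate channel has a code with blocklength $n$, size $N$, and maximum error probability $\epsilon$, then $M^*(n,\epsilon,0)\ge\lceil N/k^n\rceil$. In particular, $C_0\ge\max_{P_X}I(X;Y)-\log k$.
\end{thm}
\begin{IEEEproof}
The laws of $Z^n$ given the $N$ codewords lie in an affine space of dimension $k^n-1$. Tverberg's theorem splits the codewords into $\lceil N/k^n\rceil$ classes and provides a distribution on each class, all inducing the same law of $Z^n$. Encode $m$ by the $m$th distribution. The receiver decodes the codeword and outputs its class.
\end{IEEEproof}

\subsection{Converse Bounds}

Call a channel $\tilde P$ from $\cX$ to $\cY$ \emph{linearly simulable} if $\tilde P=P_{Z|X}T$ for some real matrix $T$. Negative entries of $T$ are allowed. Such channels can serve as auxiliary channels in the meta-converse of~\cite{ppv}.

\begin{thm}\label{thm:conv}
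Let $\tilde P$ be linearly simulable, and consider an $(M,\epsilon,0)$ code of blocklength $n$. The input alphabet may be infinite. Then
\begin{equation}
(1-\epsilon)\log M\le\log2+\sum_{i=1}^n\E\, D\big(P_{Y|X}(\cdot|X_i)\,\big\|\,\tilde P(\cdot|X_i)\big).
\label{eq:convD}
\end{equation}
If $P_{Y|X}(y|x)\le\kappa\tilde P(y|x)$ for all $x$ and $y$, then also
\begin{equation}
(1-\epsilon)M\le\kappa^n .
\label{eq:convK}
\end{equation}
\end{thm}
\begin{IEEEproof}
Use the code over $\tilde P$. Given $W=m$, the output has law $P_{Z^n|W=m}T^{\otimes n}$, which does not depend on $m$. The decoder is therefore correct with probability exactly $1/M$. Over $P_{Y|X}$ it is correct with some probability $c\ge1-\epsilon$. Comparing the two channels entry by entry gives $c\le\kappa^n/M$, which proves~\eqref{eq:convK}. By data processing, the sum in~\eqref{eq:convD} is at least $d(c\|1/M)\ge c\log M-\log2$.
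\end{IEEEproof}

\section{Semi-Deterministic Wiretap Channel}

Throughout this section, $Y=f(X)$ for a function $f$.

\subsection{Nonasymptotic Bounds}

For $\tau\in[0,1)$, define $K(\tau)$ by the linear program
\begin{equation}
\frac1{K(\tau)}=\min_{P_X,\ b\ge0}\Big\{\sum_zb(z):\ \sum_{y,z}[P_{YZ}(y,z)-b(z)]^+\le\tau\Big\}.
\label{eq:K}
\end{equation}
The choice $b=P_Z$ is feasible, and every feasible $b$ has mass at least $(1-\tau)/|\cY|$. Hence $1\le K(\tau)\le|\cY|/(1-\tau)$.

\begin{thm}\label{thm:oneshot}
Consider a semi-deterministic wiretap channel with $P_{Z|X}$ anchored. Let $\epsilon\in(0,1)$ and $0\le\delta<1-\epsilon$, and put $K=K(\delta/(1-\epsilon))$. Then
\begin{equation}
\Big\lfloor\frac{\epsilon^2K}{4(1+\log K)}\Big\rfloor\le M^*(1,\epsilon,\delta)\le\frac K{1-\epsilon}.
\label{eq:oneshot}
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $M$ be the left-hand side, which we may assume is positive. Then $M\le K$, and so $M\log M\le\epsilon^2K/4$. Apply Theorem~\ref{thm:pad} with $A=Y$, $\epsilon_0=0$, $\theta=\epsilon/2$, and an optimal pair $(P_X,b)$ in~\eqref{eq:K}. Both terms of~\eqref{eq:eta} are at most $\epsilon/2$. Therefore $\lambda=1/(1-\epsilon)$ is admissible, and it gives an $(M,\epsilon,\delta)$ code.

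The upper bound is~\cite[Th.~15]{ysp} in different notation; we include a short proof. Given a code, let $P'_X$ be the law of $X$ conditioned on $\hat W=W$. This event is determined by $(W,X)$, so conditioning on it does not change the channel. Let $P'_{YZ}$ be the output law for $P'_X$. Then
\[
P_{WZ}(m,z)\ge(1-\epsilon)\sum_{y:\,\hat W(y)=m}P'_{YZ}(y,z).
\]
Nonnegative numbers satisfy $[\sum_it_i-c]^+\ge\sum_i[t_i-c]^+$. It follows that
\begin{equation}
\delta\ge\sum_{m,z}\Big[P_{WZ}(m,z)-\frac{P_Z(z)}M\Big]^+\ge(1-\epsilon)\sum_{y,z}\Big[P'_{YZ}(y,z)-\frac{P_Z(z)}{(1-\epsilon)M}\Big]^+ .
\end{equation}
Thus $b=P_Z/((1-\epsilon)M)$ is feasible in~\eqref{eq:K}, and $(1-\epsilon)M\le K$.
\end{IEEEproof}

Both sides of~\eqref{eq:oneshot} evaluate $K$ at the same argument. For $n$ channel uses and fixed $\epsilon$, they determine $\log M^*$ to within $O(\log n)$ however small $\delta$ is.

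\subsection{Perfect-Secrecy Capacity}

We now state the main result.

\begin{thm}\label{thm:main}
Consider a finite semi-deterministic wiretap channel with $P_{Z|X}$ simplicial, and let
\begin{equation}
\log\kappa=\max_{P_X}H_\infty(Y|\bZ).
\label{eq:kappa}
\end{equation}
For every $n\ge1$ and $\epsilon\in(0,1)$,
\begin{equation}
\Big\lfloor\frac{\epsilon^2\kappa^n}{4(1+n\log\kappa)}\Big\rfloor\le M^*(n,\epsilon,0)\le\frac{\kappa^n}{1-\epsilon}.
\label{eq:main}
\end{equation}
Hence $C_0=\log\kappa$, and the strong converse holds.

Suppose in addition that, for some maximizer in~\eqref{eq:kappa}, there is a $z$ of positive probability for which $P_{Y|\bZ=z}$ is not uniform on its support. Then there is a $c>0$, depending only on the channel, such that for every $\epsilon\in(0,1)$ and all sufficiently large $n$,
\begin{equation}
M^*(n,\epsilon,0)\ge\lfloor c\,\epsilon\,\kappa^n\rfloor .
\label{eq:const}
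\end{equation}
\end{thm}
\begin{IEEEproof}
Let $T$ range over channels from the alphabet of $\bZ$ to $\cY$. By the minimax theorem,
\begin{align}
\frac1\kappa&=\min_{P_X}\max_T\sum_{x,z}P_X(x)P_{\bZ|X}(z|x)\,T(f(x)|z)\notag\\
&=\max_T\min_x\sum_zP_{\bZ|X}(z|x)\,T(f(x)|z).
\label{eq:game}
\end{align}
For an optimal $T$ in the last expression, the channel $\tilde P=P_{\bZ|X}T$ satisfies $P_{Y|X}\le\kappa\tilde P$. It is linearly simulable by Lemma~\ref{lem:lift}. The upper bound in~\eqref{eq:main} now follows from~\eqref{eq:convK}.

For the lower bounds, Lemma~\ref{lem:lift} allows us to replace $Z$ by $\bZ$. Fix a maximizer $P_X$ in~\eqref{eq:kappa}, and let $b(z)=\max_yP_{Y\bZ}(y,z)$. For $n$ channel uses, the pair $(P_X^{\otimes n},b^{\otimes n})$ is feasible in~\eqref{eq:K} with $\tau=0$, and $b^{\otimes n}$ has mass $\kappa^{-n}$. So $K(0)\ge\kappa^n$. Since $K/(1+\log K)$ is increasing for $K\ge1$, Theorem~\ref{thm:oneshot} gives the lower bound in~\eqref{eq:main}.

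For the last claim, choose $P_X$ as in the additional hypothesis, and put
\[
\rho_1=\sum_{z:\,b(z)>0}\ \sum_y\frac{P_{Y\bZ}(y,z)^2}{b(z)} .
\]
The hypothesis says that $0<P_{Y\bZ}(y,z)<b(z)$ for some $(y,z)$, so $\rho_1<1$. Keeping only the largest term for each $z$ shows that $\rho_1\ge1/\kappa$. Thus $c=\log(1/\rho_1)/(2\log\kappa)$ lies in $(0,1/2]$. Apply Theorem~\ref{thm:pad} with $A=Y^n$ and the ceiling $b^{\otimes n}$, for which $\delta_0=0$, $\beta=\kappa^{-n}$, and $\rho=\rho_1^n$. With $M=\lfloor c\epsilon\kappa^n\rfloor$ and $\theta=n\log(1/\rho_1)$, we obtain
\begin{equation}
\eta\le\frac{c\,\epsilon\, n\log\kappa+1}{n\log(1/\rho_1)}=\frac\epsilon2+\frac1{n\log(1/\rho_1)} .
\end{equation}
This is at most $\epsilon$ for large $n$. The choice $\lambda=1/(1-\epsilon)$ proves~\eqref{eq:const}.
\end{IEEEproof}

We add three comments.
\begin{enumerate}
\item When $Y=X$, normalizing $b$ to a distribution $Q$ in~\eqref{eq:K} gives
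\begin{equation}
\kappa=\max_Q\sum_x\ \min_{z:\,P_{\bZ|X}(z|x)>0}\frac{Q(z)}{P_{\bZ|X}(z|x)} .
\label{eq:identity}
\end{equation}

\item Passing $Z$ through a further channel with an invertible matrix leaves $P_{\bZ|X}$ unchanged. Such noise can raise $\CS$, but it has no effect on $C_0$.

\item The simplex is needed only to reach exact independence. For \emph{every} semi-deterministic channel, $\max_{P_X}H_\infty(Y|Z)$ is the capacity with a uniform message and vanishing maximal leakage~\cite{iwk}, defined as $\ell=\log\sum_{z^n}\max_mP_{Z^n|W}(z^n|m)$. Indeed, below this rate Lemma~\ref{lem:hash} partitions $\cY^n$ into $M$ bins with $\eta\to0$. Each bin has probability at most $(1+\eta)/M$, so all but a fraction $\sqrt\eta$ of the bins have probability at least $(1-\sqrt\eta)/M$. Use these as messages, and draw $X^n$ conditionally on the bin. Then $e^\ell\le(1+\eta)/(1-\sqrt\eta)$. Conversely, by~\eqref{eq:game} with $Z$ in place of $\bZ$, the eavesdropper can guess $W$ with probability at least $(1-\epsilon)e^{-n\max H_\infty(Y|Z)}$, whereas no guess succeeds with probability above $e^\ell/M$.
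\end{enumerate}

\subsection{Exponentially Small Leakage}

For anchored eavesdroppers we can describe the whole passage from $\CS$ to $C_0$.

\begin{thm}\label{thm:exponent}
Consider a finite semi-deterministic wiretap channel with $P_{Z|X}$ anchored. For every $\epsilon\in(0,1)$ and $E>0$,
\begin{equation}
\lim_{n\to\infty}R^*(n,\epsilon,e^{-nE})=\sup_{\alpha\in(1,\infty]}\Big\{\max_{P_X}H_\alpha(Y|Z)-\frac E{\alpha-1}\Big\}.
\label{eq:exponent}
\end{equation}
The limit equals $C_0$ for all $E>\log(1/w)$, where $w$ is the smallest positive entry of $P_{Z|X}$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:exponent}.
\end{IEEEproof}

At rate $R$, the exponent in~\eqref{eq:exponent} has the form $\sup_{\alpha>1}(\alpha-1)(H_\alpha-R)$. For comparison, Hayashi's bound for universal hashing~\cite{hayashi} is $\sup_{1<\alpha\le2}\frac{\alpha-1}\alpha(H_\alpha-R)$. The use of anchors removes both the factor $1/\alpha$ and the restriction $\alpha\le2$.

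Lemma~\ref{lem:lift} and Theorem~\ref{thm:exponent} also show that, for a semi-deterministic channel with any simplicial eavesdropper, $R^*(n,\epsilon,e^{-nE})\to C_0$ once $E$ is large enough. Beyond a finite secrecy exponent, exact independence costs no further rate.

\subsection{Examples}

In all three examples $Y=X$. In the first two, $Z$ is binary and each input is labeled by the probability with which it produces $Z=1$.

\subsubsection{Three different rates}
Let $\cX=\{0,\frac13,\frac23,1\}$. Under $P_X=(2,3,3,2)/10$, the best guess of $X$ from $Z$ succeeds with probability $2/5$. On the other hand, let $T$ guess $0$ or $\frac13$ when $Z=0$, and $1$ or $\frac23$ when $Z=1$, in each case with respective probabilities $2/5$ and $3/5$. This rule succeeds with probability $2/5$ for every input. By~\eqref{eq:game}, $\kappa=5/2$. The concave function $H(X|Z)$ is maximized by a symmetric input distribution, and a direct calculation gives $\CS=\log(1+3\cdot2^{-2/3})$. In bits, $C_0\approx1.322$ and $\CS\approx1.531$. In fact,
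\begin{equation}
R_1<C_0<\CS .
\end{equation}

To prove the first inequality, let $V$ attain the maximum in~\eqref{eq:letter}, which exists by the usual cardinality bound. We may assume that $Z$ is not constant, since otherwise $X$ is constant. Put $\tilde P=P_{Z|X}T$ and $q=P_ZT$; the distribution $q$ has full support. For every $v$, independence gives
\[
q(y)=\sum_xP_{X|V}(x|v)\tilde P(y|x)\ge\tfrac25P_{X|V}(y|v).
\]
Therefore $I(V;X)+D(P_X\|q)\le\log(5/2)$. Suppose that $I(V;X)=\log(5/2)$. Then $P_X=q$, so both $\frac13$ and $\frac23$ are used. Also, $\tilde P(y|x)=0$ whenever $x\ne y$ both lie in the support of some $P_{X|V=v}$. The rows of $\tilde P$ at $\frac13$ and $\frac23$ are strictly positive, so each of these inputs must occur as a point mass $P_{X|V=v}$. The two point masses induce different laws of $Z$, which contradicts independence.

\subsubsection{Positive error probability is essential}
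In~\eqref{eq:ysp}, setting $\epsilon=0$ affects only lower-order terms. Under perfect secrecy it can change the capacity. Let $\cX=\{0,s^3,s,1\}$ with $0<s\le1/4$. Taking $Q(1)=s$ in~\eqref{eq:identity} gives $C_0\ge\log(3-s)$.

Now multiply the column $z=1$ of $P_{Z|X}$ by $s^{-2}$, and divide each row $x$ by its new sum $\sigma(x)$. A perfectly secret zero-error code for the original channel yields one for the new channel: multiply each $P_{X^n|W=m}(x^n)$ by $\prod_i\sigma(x_i)$ and renormalize. The supports are unchanged, and the output laws are still equal. In the new channel, the first two inputs produce $Z=0$, and the last two produce $Z=1$, each with probability at least $1-s$. Guessing uniformly within the indicated pair shows that the new channel has $\kappa\le2/(1-s)$. By~\eqref{eq:convK}, the original channel satisfies
\begin{equation}
R^*(n,0,0)\le\log\frac2{1-s}<\log(3-s)\le C_0\qquad\text{for all }n.
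\end{equation}

\subsubsection{A nonsimplicial eavesdropper}
Let $N\ge5$ be odd, let $\cX=\cZ=\mathbb Z_N$, and let $P_{Z|X}(z|x)=(1+\cos(2\pi(z-x)/N))/N$. The rows form a regular $N$-gon. With $\gamma=\cos(\pi/N)$, the channel
\[
\tilde P(y|x)=\frac{\gamma+\cos(2\pi(y-x)/N)}{N\gamma}
\]
is linearly simulable. Hence~\eqref{eq:convK} gives $e^{C_0}\le N\gamma/(1+\gamma)$, which is the Lov\'asz number of the $N$-cycle~\cite{lovasz}.

For $N=5$ the bound equals $\sqrt5$, and the dual of Shannon's pentagon code~\cite{shannon56} attains it. Send a uniformly random pair with $X_1+2X_2=W$ in $\mathbb Z_5$. The law of $(Z_1,Z_2)$ depends only on the Fourier coefficients of the input law at frequencies in $\{0,\pm1\}^2$. No nonzero frequency in this set is a multiple of $(1,2)$, so these coefficients do not depend on $W$. Thus $C_0=\frac12\log5$. We do not know $C_0$ for $N=7$.

\section{Gaussian Wiretap Channel with One-Bit Receivers}\label{sec:gauss}

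Let the input be real, and let
\begin{equation}
Y_i=\operatorname{sgn}(X_i+U_i),\qquad Z_i=\operatorname{sgn}(X_i+\tilde U_i),
\label{eq:onebit}
\end{equation}
where the noise sequences are i.i.d.\ $\mathcal N(0,N_1)$ and i.i.d.\ $\mathcal N(0,N_2)$, respectively. Wiretap channels with one-bit quantizers were studied under approximate secrecy in~\cite{namlee}. We impose $\E\|X^n\|^2\le nP$, where the expectation is over the message and the encoder's randomness. Put $p_j(x)=\Phi(-|x|/\sqrt{N_j})$ for $j=1,2$.

\begin{thm}\label{thm:gauss}
Let $0<N_1<N_2$ and $P>0$. Under the expected power constraint, the perfect-secrecy capacity of~\eqref{eq:onebit} is
\begin{equation}
C_0=\sup_{P_X:\ \E X^2\le P}\E\,d\big(p_1(X)\,\|\,p_2(X)\big).
\label{eq:gauss}
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

The codes use antipodal signaling, together with high-amplitude codewords that are sent with vanishing probability. For this reason the proof does not cover a power constraint on each codeword.

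\section{Conclusion}

Against a simplicial eavesdropper, a transmitter can exchange all remaining leakage for an arbitrarily small error probability, provided that the rate is below a conditional min-entropy. For semi-deterministic channels this condition is sharp and has a single-letter form. It supplies the endpoint $\delta=0$ of the tradeoff studied in~\cite{ysp} for this class of eavesdroppers. The same construction is optimal for the one-bit Gaussian channel of Theorem~\ref{thm:gauss}.

Two problems remain open. With a general noisy legitimate channel, Corollary~\ref{cor:guess} gives only a multi-letter expression. With a nonsimplicial eavesdropper, we do not know whether~\eqref{eq:convK} always gives the capacity when $Y=X$. The polygon example suggests that algebraic constructions are needed there.

\appendices

\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

Choose the values $g(a)$ independently and uniformly. Fix $z$ with $b(z)>0$; other values of $z$ contribute nothing. Write $s_m=\sum_{a\in g^{-1}(m)}p(a,z)$ and $u_a=p(a,z)/b(z)\in[0,1]$. Comparing power series shows that $e^{\theta u}-1\le\theta u+\theta\psi(\theta)u^2$ for $u\in[0,1]$. Hence
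\begin{equation}
\E\,e^{\theta s_m/b(z)}=\prod_a\Big(1+\frac{e^{\theta u_a}-1}M\Big)\le\exp\Big(\frac\theta M\sum_a\big(u_a+\psi(\theta)u_a^2\big)\Big).
\end{equation}
By Jensen's inequality,
\begin{align}
\E\max_ms_m&\le\frac{b(z)}\theta\log\sum_m\E\,e^{\theta s_m/b(z)}\notag\\
&\le\frac{b(z)\log M}\theta+\frac1M\sum_ap(a,z)+\frac{\psi(\theta)}M\sum_a\frac{p(a,z)^2}{b(z)} .
\end{align}
Multiply by $M$ and sum over $z$. This proves~\eqref{eq:hash} in expectation, so it holds for some $g$.

\section{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}

Denote the right-hand side of~\eqref{eq:exponent} by $C(E)$. It is a convex function of $E>0$ with values in $[0,\log|\cY|]$, so it is continuous. Put $\tau_n=e^{-nE}/(1-\epsilon)$, and let $K_n$ be the value of $K(\tau_n)$ for $n$ channel uses. By Theorem~\ref{thm:oneshot}, it suffices to show that $n^{-1}\log K_n\to C(E)$.

\subsection{Achievability}

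Fix $P_X$ and $\alpha\in(1,\infty)$. Let $Q(z)$ be the distribution proportional to $(\sum_yP_{YZ}(y,z)^\alpha)^{1/\alpha}$. Use the input $P_X^{\otimes n}$ and the ceiling $b=e^{-nR}Q^{\otimes n}$. Since $[t-c]^+\le t^\alpha c^{1-\alpha}$ for $t\ge0$ and $c>0$,
\begin{equation}
\sum_{y^n,z^n}\big[P_{YZ}^{\otimes n}(y^n,z^n)-b(z^n)\big]^+\le e^{-n(\alpha-1)(H_\alpha(Y|Z)-R)} .
\end{equation}
For $R=H_\alpha(Y|Z)-E/(\alpha-1)$ this is at most $\tau_n$, so $K_n\ge e^{nR}$. The case $\alpha=\infty$ was treated in the proof of Theorem~\ref{thm:main}.

\subsection{Converse}

Fix $E'\in(0,E)$. For an input distribution $P$ and a channel $V$ from $\cX$ to $\cZ$, let $H(P,V)$ be the conditional entropy of $f(X)$ given $Z$ under $P\times V$. Let $D(P,V)=D(V\|P_{Z|X}|P)$.

Take an optimal pair $(P_{X^n},b)$ in the definition of $K_n$. Some type $P$ has probability at least $(n+1)^{-|\cX|}$ under $P_{X^n}$. Let $V$ be any channel with $D(P,V)\le E'$, and abbreviate $H=H(P,V)$ and $D=D(P,V)$. Let $T$ be the conditional law of $f(X)$ given $Z$ under $P\times V$, and define
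\begin{equation}
\mathcal B=\big\{(y^n,z^n):\ T^{\otimes n}(y^n|z^n)\ge e^{-nH-n^{2/3}}\big\}.
\end{equation}

Let $x^n$ have type $P$, and let $Z^n\sim V^{\otimes n}(\cdot|x^n)$. The sum $\sum_i\log T(f(x_i)|Z_i)$ has mean $-nH$. Its variance is at most $n|\cY|$, because $t\log^2t\le1$ on $[0,1]$. By Chebyshev's inequality, $(f(x^n),Z^n)\in\mathcal B$ with probability at least $1-|\cY|n^{-1/3}$. By data processing for relative entropy, for large $n$ the same event has probability at least
\[
\exp\Big(-\frac{nD+\log2}{1-|\cY|n^{-1/3}}\Big)
\]
under the true channel. Hence $P_{Y^nZ^n}(\mathcal B)\ge e^{-nD-o(n)}$, uniformly in $P$ and $V$. Since $D\le E'<E$, this probability exceeds $2\tau_n$ for large $n$.

For each $z^n$, at most $e^{nH+n^{2/3}}$ sequences $y^n$ satisfy $(y^n,z^n)\in\mathcal B$. The constraint in~\eqref{eq:K} therefore implies
\begin{equation}
\tau_n\ge P_{Y^nZ^n}(\mathcal B)-e^{nH+n^{2/3}}/K_n .
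\end{equation}
Thus $\log K_n\le n(H+D)+o(n)$, and
\begin{equation}
\limsup_{n\to\infty}\frac{\log K_n}n\le\sup_P\ \min_{V:\,D(P,V)\le E'}\big\{H(P,V)+D(P,V)\big\}.
\label{eq:variational}
\end{equation}

It remains to bound the right-hand side by $C(E')$. With $T$ now ranging over all channels from $\cZ$ to $\cY$,
\begin{equation}
H(P,V)+D(P,V)=\min_T\sum_{x,z}P(x)V(z|x)\log\frac{V(z|x)}{P_{Z|X}(z|x)\,T(f(x)|z)} .
\end{equation}
The sum is jointly convex in $(V,T)$, so $H+D$ is convex in $V$. The channel $V=P_{Z|X}$ satisfies the constraint strictly. By Lagrange duality, the minimum in~\eqref{eq:variational} equals
\begin{equation}
\sup_{s\in(0,1]}\Big\{\min_V\Big(H(P,V)+\frac1sD(P,V)\Big)-\frac{1-s}sE'\Big\}.
\label{eq:lagrange}
\end{equation}
The Gibbs variational formula evaluates the inner minimum as
\begin{align}
&\min_T\Big\{-\frac1s\sum_xP(x)\log\sum_zP_{Z|X}(z|x)\,T(f(x)|z)^s\Big\}\notag\\
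&\qquad\le-\frac1s\log\max_T\min_x\sum_zP_{Z|X}(z|x)\,T(f(x)|z)^s\notag\\
&\qquad=-\frac1s\log\min_{P_X}\max_T\sum_{y,z}P_{YZ}(y,z)\,T(y|z)^s\notag\\
&\qquad=\max_{P_X}H_\alpha(Y|Z),\qquad\alpha=\frac1{1-s}.
\label{eq:gibbs}
\end{align}
The first equality is the minimax theorem, which applies because the sum is concave in $T$ and linear in $P_X$. The second is H\"older's inequality with its equality case. Since $(1-s)/s=1/(\alpha-1)$, the expression~\eqref{eq:lagrange} is at most $C(E')$. Letting $E'\uparrow E$ proves~\eqref{eq:exponent}.

Finally, $D(P,V)\le\log(1/w)$ whenever it is finite. If $E>\log(1/w)$, we can choose $E'$ so that the constraint in~\eqref{eq:variational} is inactive. Then~\eqref{eq:gibbs} with $s=1$ bounds the limit by $C_0$. The term $\alpha=\infty$ in~\eqref{eq:exponent} gives the reverse inequality.

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Put $\varphi(x)=d(p_1(x)\|p_2(x))$, and let $F(P)$ be the right-hand side of~\eqref{eq:gauss}. The function $\varphi$ is continuous. It is at most $\log2$ because $p_1\le p_2\le1/2$. The function $F$ is bounded and concave, hence continuous for $P>0$.

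\subsection{Achievability}

Fix amplitudes $0<a<a'$, and restrict the input to $\{\pm a,\pm a'\}$. The eavesdropper's channel is then simplicial, with vertices at the inputs $\pm a'$. On the inputs $\pm a$, its barycentric channel is binary symmetric with crossover probability
\begin{equation}
\bar p=\frac{p_2(a)-p_2(a')}{1-2p_2(a')}<\frac12 .
\end{equation}
As $a'\to\infty$, we have $\bar p\to p_2(a)>p_1(a)$. Take $a'$ so large that $\bar p>p_1(a)$, and fix $q$ with $p_1(a)<q<\bar p$.

By the channel coding theorem, there are codes in $\{\pm a\}^n$ with $N=\lceil2^ne^{-nh(q)}\rceil$ codewords whose error probability at the legitimate receiver vanishes. Let $A_n$ be the index of a uniformly chosen codeword. To bound the probability of guessing $A_n$ from $\bZ^n$, distinguish whether the guessed codeword's sign pattern is within Hamming distance $qn$ of $\bZ^n$. This gives
\begin{align}
e^{-H_\infty(A_n|\bZ^n)}&\le\Prob[\mathrm{Bin}(n,\bar p)\le qn]+\frac{2^n}N\,\bar p^{\,qn}(1-\bar p)^{(1-q)n}\notag\\
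&\le2e^{-n\,d(q\|\bar p)},
\end{align}
where the binomial tail is estimated by Chernoff's bound.

The proof of Corollary~\ref{cor:guess} now yields perfectly secret codes with vanishing error probability at every rate below $d(q\|\bar p)$. In that construction $\lambda\to1$. By the last statement of Theorem~\ref{thm:pad}, the expected power per letter is at most $a^2+(1-1/\lambda)(a')^2$, which tends to $a^2$. Letting $q\downarrow p_1(a)$ and $a'\to\infty$, after $n\to\infty$, shows that every rate below $\varphi(a)$ is achievable with any power above $a^2$.

Perfectly secret codes with independent messages and independent encoder randomness can be concatenated without losing perfect secrecy. Time sharing therefore achieves every rate below $\E\varphi(X)$, for any finitely supported $X$ with $\E X^2<P$. Rounding $|X|$ down to a sufficiently fine and large finite grid does not increase the power, and it changes $\E\varphi(X)$ by an arbitrarily small amount. By continuity of $F$, we conclude that $C_0\ge F(P)$.

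\subsection{Converse}

The two receivers have the same output alphabet, so $\tilde P=P_{Z|X}$ is linearly simulable, with $T$ the identity. For this choice, the relative entropy in~\eqref{eq:convD} is $\varphi(X_i)$. The average of the laws of $X_1,\dots,X_n$ has second moment at most $P$. Hence
\begin{equation}
(1-\epsilon)\log M\le\log2+nF(P).
\end{equation}
Dividing by $n$, letting $n\to\infty$, and then letting $\epsilon\downarrow0$ gives $C_0\le F(P)$.

\end{document}
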